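\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tcov}{t_{\rm cov}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\eps}{\varepsilon}

\title{Distributed Nonconvex Optimization Along a Markov Chain:\\ Algorithms, Optimal Step Complexity under Mean-Square Smoothness, and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A token moves among $N$ agents according to a Markov chain with stationary law $\pi$, and only the agent that holds it may compute. We determine how many moves are needed to find an $\eps$-stationary point of a nonconvex function $f=\sum_i\pi_if_i$. We assume that the $f_i$ are $L$-smooth in mean square, that the initial gap is at most $\Delta$, and that $\eps^2\le L\Delta/8$. The chain is known, and each visit may use any dimension-independent number of gradient calls. For every finite irreducible chain, reversible or not, the optimal expected number of moves, in the worst case over dimensions, is
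\[
\Theta\Big(\tcov+\Gamma\,\frac{L\Delta}{\eps^2}\Big),\qquad \Gamma=\max_{A}\sqrt{\pi(A)}\;\E_\pi T_A ,
\]
with universal constants. Here $\tcov$ is the cover time and $T_A$ is the hitting time of the set $A$. The best previous guarantee known to us has the maximal hitting time in place of $\Gamma$, and that time is always of order at least $N$. By contrast, $\Gamma$ is of order $N^{2/3}$ on the three-dimensional torus, and of order $\sqrt N$ on hypercubes, regular expanders and tori of fixed dimension at least four. For transitive chains the same formula holds when every $f_i$ is $L$-smooth. The main tool is an unbiased estimator of stationary means whose error after $t$ expected moves is $O(\Gamma/t)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the problem
\begin{align}\label{eq:problem}
\min_{x\in\R^d}\; f(x):=\sum_{i\in V}\pi_if_i(x),\qquad V=\{1,\dots,N\},\quad N\ge2,
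\end{align}
where $f_i$ is a smooth, possibly nonconvex function held by agent $i$. The order in which agents act is not ours to choose. It is a Markov chain $X_0,X_1,\dots$ with irreducible transition matrix $P$ and stationary law $\pi$. The goal is a point with $\|\nabla f(x)\|\le\eps$, and the cost is the number of moves of the chain.

Put $T_A=\min\{t\ge0:X_t\in A\}$ and $\thit=\max_{i,j}\E_iT_{\{j\}}$. Let $\tcov$ be the expected time to visit all of $V$ from the worst starting state. Our results are governed by
\begin{align}\label{eq:Gamma}
\Gamma:=\max_{\emptyset\ne A\subseteq V}\ \sqrt{\pi(A)}\;\E_\pi T_A .
\end{align}
The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ refer to universal constants unless we say otherwise.

\subsection{Motivating Examples}
\noindent{\bf Consensus Optimization, One Agent at a Time.} Hong \cite{hong} showed that a proximal primal-dual method solves nonconvex consensus problems over any connected graph in $O(\eps^{-2})$ iterations, with a network-dependent constant. All agents and all edges work in each iteration. One of the closing questions of \cite{hong} is whether a single randomly selected subproblem per iteration can be enough. A network without a coordinator can make this selection by passing a token to a random neighbor. With Metropolis probabilities $\pi$ is uniform, \eqref{eq:problem} is the consensus problem, and the number of moves is the total number of transmissions.

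\smallskip
\noindent{\bf Finite Sums with Correlated Access.} A server may have to use clients or data blocks in the order in which they become available. Independent sampling and cyclic passes are two instances of our model.

\subsection{Literature Review}
For synchronous nonconvex methods, lower bounds on communication rounds and nearly matching algorithms were given by Sun and Hong \cite{sunhong}. Token methods go back to Markov incremental subgradient schemes \cite{jrj}. Nonconvex analyses include Markov chain gradient descent \cite{ssy} and the random-walk splitting method Walkman \cite{walkman}.

The closest work is that of Even \cite{even}. For $L$-smooth components his method MC-SAG needs $\thit L\Delta/\eps^2$ moves up to logarithmic factors, with one gradient per visit. That paper also has lower bounds in terms of $\thit$, where the smoothness bound is placed on the average $f$.

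If the algorithm chooses the indices, variance reduction needs only $O(N+\sqrt N L\Delta/\eps^2)$ gradients \cite{spider,page}. This is optimal under mean-square smoothness \cite{spider,page} and under individual smoothness \cite{ptj}. Since $\thit\gtrsim N$ for every chain, a bound in terms of $\thit$ cannot show this square-root gain.

This leads to our question: how much of the gain survives on a given chain? Under the assumptions of Section~\ref{sec:assume}, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal expected number of moves is
\begin{align}\label{eq:main}
\Theta\big(\tcov+\Gamma L\Delta/\eps^2\big)
\end{align}
for every irreducible chain, with no logarithmic gap. The optimal method uses $P$ and evaluates many gradients per visit. A lighter variant uses logarithmically many and loses the square root of a logarithm. Section~\ref{sec:unknown} removes the knowledge of $P$ when $\eps$ is small enough. Section~\ref{sec:app} evaluates $\Gamma$ on standard networks.

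The proofs borrow several known ideas. Nested reference points come from Zhou, Xu and Gu \cite{snvrg}. The filling rule is classical \cite{lw}. The passage from hitting estimates to kernel bounds follows Stampacchia's truncation method \cite{stampacchia} and is in the spirit of Varopoulos \cite{varopoulos}. Hitting times of large sets were related to mixing in \cite{ps}. Lemma~\ref{lem:path} is a discrete square-function estimate of Dorronsoro's type \cite{dorronsoro}. The lower bound uses randomly rotated chain functions \cite{cdhs}, split among agents as in \cite{as,even}. Spreading one hidden direction over many components also underlies \cite{ptj}. The new ingredients are the estimator of Proposition~\ref{prop:avg} and the way in which one trajectory serves all levels of variance reduction at once.

\section{The Proposed Algorithm}\label{sec:alg}
Let $\pi_{\min}=\min_i\pi_i$. For a state $i$ of this mass, $\Pp_\pi(T_{\{i\}}\ge t)\ge1-t\pi_{\min}$. Summing over $t\ge1$ gives
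\begin{align}\label{eq:range}
\sqrt N/8\le 1/(8\sqrt{\pi_{\min}})\le\Gamma\le\thit\le\tcov .
\end{align}
Let $S$ be the least power of two with $S\ge16\Gamma$. Then $4\le S<32\Gamma$.

\smallskip
\noindent{\bf Segments.} Lemma~\ref{lem:reset} gives, from every state, a randomized stopping time of mean $O(\Gamma)$ at which the chain has law exactly $\pi$. We call it a \emph{reset}. A \emph{segment} consists of the $2S$ states that begin at the end of a reset, relabeled $X_0,\dots,X_{2S-1}$. Successive segments are independent stationary trajectories, and each costs $O(\Gamma)$ moves in expectation.

\smallskip
\noindent{\bf Averaging.} For $g:V\to\R$ write $\pi(g)=\sum_i\pi_ig(i)$. Norms $\|g\|_p$ and inner products of such functions are taken with respect to $\pi$. Let $\delta_i=\one_{\{i\}}/\pi_i$. For a power of two $s\le S$ put
\[
R_s=\frac1s\sum_{u<s}P^u,\qquad W_s=\frac{I+P^s}2,\qquad G_s=I-W_s^3\quad(s<S),\qquad G_S=I .
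\]
Since $R_{2s}=W_sR_s$, we have $R_\sigma^3=\sum_{\sigma\le s\le S}G_sR_s^3$ for each power of two $\sigma\le S$, where $s$ runs over powers of two. A segment defines the random operator
\begin{align}\label{eq:M}
M_s\rho=\frac1S\sum_{t<S}\beta_t\,\delta_{X_t},\qquad \beta_t=\frac1s\sum_{u<s}\rho(X_{t+u}).
\end{align}
It reads $\rho$ only at visited states, and $\E M_s=R_s$. Below, $n_0$ is a large universal integer.

\begin{center}
\fbox{\begin{minipage}{5.9in}
\centerline{\bf Algorithm 1. Averaging Weights of Order $j$}
\smallskip
Set $\hat g_{-1}=0$. For $l=0,\dots,j$, let $s_l=\max\{1,2^{-l}S\}$. Let $\bar M_s$ be the average of $M_s$ over $n_02^l$ fresh segments, and set
\begin{align}\label{eq:recursion}
Z_l=\sum_{s_l\le s\le S}G_sR_s^2\bar M_s,\qquad \hat g_l=R_{s_l}^3\hat g_{l-1}+Z_l(g-\hat g_{l-1}).
\end{align}
Return the coefficients $w$ of the linear functional $g\mapsto\pi(\hat g_j)=\sum_iw_ig(i)$.
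\end{minipage}}
\end{center}

The weights do not depend on $g$, and they vanish at unvisited states. Stage $l$ learns the part of $g$ that stays correlated along the walk for more than $s_l$ moves. That part makes plain time averages inaccurate, and later stages subtract it as a control variate.

A \emph{batch} is a group of $4n_0$ segments. Order $0$ needs at most one batch, and order $j\ge1$ needs at most $2^{j-1}$ batches.

\smallskip
\noindent{\bf Optimization.} The method runs in epochs of $K=\lceil\tcov/\Gamma\rceil$ iterations. Within an epoch the iterates are $x^0,\dots,x^K$, and $x^r:=x^0$ for $r<0$. Fix $\vartheta\in\{0,1\}$. Put $b_0(r)=r$ and $z_0^r=x^r$. For $j\ge1$ define a forecast of $x^r$ made at iteration $b_j(r)$:
\begin{align}\label{eq:forecast}
b=b_j(r):=2^j\big(\lfloor r/2^j\rfloor-1\big),\qquad z_j^r=x^{b}+\vartheta\,\frac{r-b}{2^j}\big(x^b-x^{b-2^j}\big).
\end{align}

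\begin{center}
\fbox{\begin{minipage}{5.9in}
\centerline{\bf Algorithm 2. One Epoch of the Token Method}
\smallskip
Walk until all agents have been visited, and obtain $\nabla f(x^0)$ exactly.

For $r=0,\dots,K-1$, collect batch number $r$ and set
\begin{align}
v^r&=\nabla f(x^0)+\sum_{j\ge0}\sum_{i}w_i^{j,r}\big(\nabla f_i(z_j^r)-\nabla f_i(z_{j+1}^r)\big),\label{eq:v}\\
x^{r+1}&=x^r-\gamma v^r .\nonumber
\end{align}
Here $w^{j,r}$ are the weights of order $j$ built from the $\max\{1,2^{j-1}\}$ consecutive batches that start with batch $b_j(r)$. The next epoch starts from $x^K$.
\end{minipage}}
\end{center}

If $j\ge1$ and $b_j(r)\le0$, then $z_j^r=z_{j+1}^r=x^0$ and term $j$ is omitted. From \eqref{eq:forecast},
\begin{align}\label{eq:order}
b_{j+1}(r)+2^j\le b_j(r)\qquad(j\ge0).
\end{align}
Thus, for fixed $r$, different levels use disjoint batches, and higher levels use earlier ones. Also $z_j^r$ and $z_{j+1}^r$ depend only on batches before $b_j(r)$. The agents visited in the batches of level $j$ can therefore evaluate the required gradients while they hold the token.

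Individual gradients need not be stored. Expanding \eqref{eq:recursion} gives
\[
\hat g_j=\sum_{l\le j}(R_{s_j}^3-Z_j)\cdots(R_{s_{l+1}}^3-Z_{l+1})Z_l\,g .
\]
Assign the segments to the stages in the order $j,j-1,\dots,0$. By \eqref{eq:M}, the weight of each visit is then known when that visit occurs, so running sums suffice. At level $j$, one batch serves at most $2^j$ values of $r$. When $\vartheta=0$ these values share the same two points.

Hence, for $\vartheta=1$, a visit uses $O(K)$ gradient calls and the token carries $O(K)$ vectors of $\R^d$. For $\vartheta=0$ both numbers are $O(\log2K)$. The token also carries scalar data whose size does not depend on $d$.

\section{The Convergence Analysis}
\subsection{The Assumptions}\label{sec:assume}
\begin{itemize}
\item[A1.] Each $f_i$ is differentiable, and $\sum_i\pi_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\item[A2.] $f(0)-\inf f\le\Delta$.
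\item[A3.] $0<\eps^2\le L\Delta/8$.
\end{itemize}
Assumption A1 holds if every $f_i$ has an $L$-Lipschitz gradient, and it implies that $f$ does. We assume no bound on the differences between local gradients.

A \emph{token algorithm} knows $P,L,\Delta,\eps$, may be randomized, and remembers everything that it has seen. At time $t$ it observes $X_t$ and makes at most $Q$ adaptive calls to $x\mapsto(f_{X_t}(x),\nabla f_{X_t}(x))$. It then either returns a point $\hat x$ or waits for the next move. The number $Q$ is arbitrary but may not depend on $d$. In particular, an agent can solve strongly convex proximal subproblems to high relative accuracy.

The algorithm is \emph{correct} if $\Pp(\|\nabla f(\hat x)\|\le\eps)\ge2/3$ for every dimension, every instance satisfying A1--A2 and every starting state. Its \emph{cost} is the worst-case expected number of moves.

\subsection{The Analysis Steps}
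The definition of $\Gamma$ says that sets are reached quickly. We first deduce that the chain cannot spend long in a small set.

\begin{lemma}\label{lem:occ}
For all $i\in V$ and $A\subseteq V$,
\[
\E_i\sum_{t<S}\one_A(X_t)\le256\,S\sqrt{\pi(A)} .
\]
The same bound holds for the time-reversed chain.
\end{lemma}
\begin{proof}
Let $U\ne\emptyset$ and $n=\lceil\pi(U)^{-1/2}\rceil$. Markov's inequality gives $\Pp_\pi(T_U<nS)\ge15/16$. A union bound over $n$ stationary windows yields
\begin{align}\label{eq:hit}
\Pp_\pi(T_U<S)\ge\sqrt{\pi(U)}/4 .
\end{align}
The left side is unchanged by time reversal. The rest of the proof uses only \eqref{eq:hit}, so it applies to both chains.

Put $\theta=1-1/S$, so that $\theta^S\ge1/4$. Let $\phi_B(i)=\E_i\sum_{t\ge0}\theta^t\one_B(X_t)$. If $\phi_B\ge\eta$ on $U$, the strong Markov property and \eqref{eq:hit} give
\begin{align}\label{eq:cap}
S\pi(B)=\pi(\phi_B)\ge\eta\,\E_\pi\theta^{T_U}\ge\eta\sqrt{\pi(U)}/16 .
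\end{align}
For $\lambda\ge0$ let $A_\lambda=\{i\in A:\phi_A(i)>\lambda\}$. Stopping at the first entrance into $A\setminus A_\lambda$ shows that $\phi_{A\setminus A_\lambda}\le\lambda$ everywhere. Hence $\phi_{A_\lambda}\ge\eta$ on $A_{\lambda+\eta}$, and \eqref{eq:cap} gives
\[
\pi(A_{\lambda+\eta})\le\big(16S\pi(A_\lambda)/\eta\big)^2 .
\]
Take $\lambda_0=0$ and $\lambda_{n+1}=\lambda_n+32S\sqrt{\pi(A)}\,2^{-n}$. By induction $\pi(A_{\lambda_n})\le4^{-n}\pi(A)$, so $A_{\lambda_n}$ is eventually empty. Therefore $\phi_A\le64S\sqrt{\pi(A)}$ everywhere. The expectation in the lemma is at most $4\phi_A(i)$.
\end{proof}

Next we pass to arbitrary starting states and construct the resets.

\begin{lemma}\label{lem:reset}
(a) There is a universal $C_1\ge1$ with $\E_iT_A\le C_1\Gamma/\sqrt{\pi(A)}$ for all $i$ and all $A\neq\emptyset$.

(b) From every state there is a randomized stopping time $\tau$ with $X_\tau\sim\pi$ and $\E\tau\lesssim\Gamma$.
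\end{lemma}
\begin{proof}
(a) The set $B=\{i:\E_iT_A>512^2\,\E_\pi T_A\}$ has mass at most $512^{-2}$. By Lemma~\ref{lem:occ}, from any state the chain stays in $B$ at all times $t<S$ with probability at most $1/2$. So it leaves $B$ in expected time at most $2S$, and $\E_iT_A\le2S+512^2\,\E_\pi T_A$.

(b) We use the filling rule. Let $u_t(j)=\Pp(X_t=j,\tau\ge t)$ and $D_t(j)=\pi_j-\Pp(\tau<t,X_\tau=j)$. At state $j$ and time $t$, stop with probability $\min\{1,D_t(j)/u_t(j)\}$. Then $D_{t+1}=(D_t-u_t)_+$.

Let $U_t$ be the support of $D_{t+1}$ and $m_t=\Pp(\tau>t)$. We have $m_t=\sum_jD_{t+1}(j)\le\pi(U_t)$. Up to time $t$, every visit to $U_t$ causes a stop. When $m_{3u}>0$, part (a), applied to three consecutive windows of length $u$, therefore gives
\[
m_{3u}\le\Pp(T_{U_{3u}}>3u)\le\Big(\frac{C_1\Gamma}{u\sqrt{m_{3u}}}\Big)^3 .
\]
Thus $m_{3u}\le(C_1\Gamma/u)^{6/5}$, and $\E\tau=\sum_tm_t\lesssim\Gamma$. Since $D_t\to0$, the law of $X_\tau$ is $\pi$.
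\end{proof}

We measure the residual $g-\hat g_l$ by the size of its sums along the walk. Define the norm
\[
\|\rho\|_*^2=\max_{1\le u\le S}\ \frac1u\,\E_\pi\Big(\sum_{t<u}\rho(X_t)\Big)^2 .
\]
It satisfies $\|\rho\|_*\le\sqrt S\|\rho\|_2$.

\begin{lemma}\label{lem:star}
For every $h:V\to\R$ and every power of two $s\le S$,
\[
\|G_sh\|_*\le6\sqrt s\,\|h\|_2,\qquad \|(I-R_s^3)h\|_*\le12\sqrt{s-1}\,\|h\|_2 .
\]
\end{lemma}
\begin{proof}
For an integer $n\ge1$ put $Y_t=h(X_{t+n})-P^nh(X_t)$. Then
\[
\sum_{t<u}(h-P^nh)(X_t)=\sum_{t<u}Y_t+\sum_{t<u}\big(h(X_t)-h(X_{t+n})\big).
\]
Under $\Pp_\pi$ we have $\E Y_t^2\le\|h\|_2^2$, and $\E Y_tY_{t'}=0$ if $|t-t'|\ge n$. So the first sum has $L^2$ norm at most $\sqrt{2un}\|h\|_2$. After cancellation the second sum has at most $2\min\{u,n\}\le2\sqrt{un}$ terms. Hence $\|(I-P^n)h\|_*\le4\sqrt n\|h\|_2$.

The operator $P$ is a contraction of $L^2(\pi)$. The claims now follow from
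\[
I-W_s^3=\tfrac12(I-P^s)(I+W_s+W_s^2),\qquad I-R_s^3=\frac1s\sum_{n<s}(I-P^n)(I+R_s+R_s^2),
\]
and, for $G_S$, from $\|h\|_*\le\sqrt S\|h\|_2$.
\end{proof}

The next lemma bounds the sampling noise at scale $s$ in terms of the same norm. This is what makes the recursion in Algorithm 1 contract.

\begin{lemma}\label{lem:noise}
For every power of two $s\le S$, every $i$ and every $\rho:V\to\R$,
\[
\|R_s^2\delta_i\|_2\lesssim S/s,\qquad \E\|R_s^2M_s\rho\|_2^2\lesssim\frac S{s^2}\|\rho\|_*^2 .
\]
\end{lemma}
\begin{proof}
Put $q=S/s$ and $a(i,j)=R_s(i,j)/\pi_j$. For $A=\{j:a(i,j)>\lambda\}$, Lemma~\ref{lem:occ} gives
\[
\lambda\pi(A)\le R_s(i,A)\le\min\{1,256q\sqrt{\pi(A)}\}.
\]
Thus $\pi(A)\lesssim\min\{1/\lambda,q^2/\lambda^2\}$. Integrating against $\lambda^{1/3}d\lambda$ gives $\|a(i,\cdot)\|_{4/3}\lesssim\sqrt q$. The reversed chain gives $\|a(\cdot,j)\|_{4/3}\lesssim\sqrt q$.

Young's inequality for kernels \cite[Theorem 0.3.1]{sogge} says the following. If all rows and columns of a kernel have $L^{4/3}$ norm at most $\kappa$, the operator maps $L^p$ to $L^{p'}$ with norm at most $\kappa$ whenever $1/p-1/p'=1/4$. Apply this from $L^1$ to $L^{4/3}$ and from $L^{4/3}$ to $L^2$. Since $\|\delta_i\|_1=1$, the first claim follows.

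Let $k(i,j)=\langle R_s^2\delta_i,R_s^2\delta_j\rangle$. This kernel is symmetric, $0\le k\le Cq^2$, and $\sum_j\pi_jk(i,j)=1$. In particular $\pi\{j:k(i,j)>\lambda\}\le1/\lambda$. By Lemma~\ref{lem:occ}, for the chain or its reversal and for any starting state,
\begin{align}\label{eq:kernel}
\E\sum_{t<S}k(i,X_t)\le256S\int_0^{Cq^2}\lambda^{-1/2}d\lambda\lesssim Sq .
\end{align}
Using $2\beta_t\beta_{t'}\le\beta_t^2+\beta_{t'}^2$ in \eqref{eq:M}, we get
\[
\E\|R_s^2M_s\rho\|_2^2\le\frac1{S^2}\sum_{t<S}\E\Big[\beta_t^2\sum_{t'<S}k(X_t,X_{t'})\Big].
\]
Condition on $X_t,\dots,X_{t+s-1}$, which fixes $\beta_t$. The indices $t'$ in this block contribute at most $Csq^2=CSq$ to the inner sum. The later indices follow the chain from $X_{t+s-1}$, and the earlier ones follow the reversed chain from $X_t$. By \eqref{eq:kernel} each of these two groups contributes $O(Sq)$ in expectation. Finally $\E\beta_t^2\le\|\rho\|_*^2/s$, which gives the second claim.
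\end{proof}

We can now analyze Algorithm 1. An ordinary time average has error of order $t^{-1/2}$ after $t$ moves, whereas the following estimator has error $O(\Gamma/t)$.

\begin{proposition}\label{prop:avg}
The weights of order $j$ use $O(2^j\Gamma)$ moves in expectation. They satisfy $\E w=\pi$ and, for all $g_1,\dots,g_N\in\R^d$,
\[
\E\Big\|\sum_i(w_i-\pi_i)g_i\Big\|^2\le4^{-j}\sum_i\pi_i\|g_i\|^2 .
\]
\end{proposition}
\begin{proof}
It suffices to treat one coordinate. We have $\E Z_l=R_{s_l}^3$. For fixed $\rho$, Minkowski's inequality, Lemmas~\ref{lem:star} and~\ref{lem:noise}, and independence of the segments give
\[
\big(\E\|(Z_l-R_{s_l}^3)\rho\|_*^2\big)^{1/2}\lesssim\sum_{s_l\le s\le S}\sqrt s\,\Big(\frac{S}{n_02^ls^2}\Big)^{1/2}\|\rho\|_*\lesssim\frac{\|\rho\|_*}{\sqrt{n_0}} .
\]
Choose $n_0$ so large that the left side is at most $\|\rho\|_*/2$. By \eqref{eq:recursion}, the residual $\rho_l=g-\hat g_l$ satisfies
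\[
\rho_l=(I-R_{s_l}^3)g-(Z_l-R_{s_l}^3)\rho_{l-1},
\]
and $Z_l$ is independent of $\rho_{l-1}$. With $\alpha_l^2=\E\|\rho_l\|_*^2$, Lemma~\ref{lem:star} gives
\[
\alpha_l\le12\sqrt{2^{-l}S}\,\|g\|_2+\alpha_{l-1}/2,\qquad\alpha_{-1}\le\sqrt S\|g\|_2 .
\]
By induction, $\alpha_l\le41\sqrt{2^{-l}S}\,\|g\|_2$.

Since $\pi(Ph)=\pi(h)$, we have $\pi(G_sh)=0$ for $s<S$. Hence
\[
\pi(\hat g_j)=\pi(\hat g_{j-1})+\pi(\bar M_S\rho_{j-1}).
\]
Given $\hat g_{j-1}$, this has mean $\pi(g)$. Its conditional variance is at most $\|\rho_{j-1}\|_*^2/(Sn_02^j)$, because $\pi(M_S\rho)$ is an average of the $\beta_t$. The mean squared error is thus at most $(2\cdot41^2/n_0)\,4^{-j}\|g\|_2^2$. Take $n_0\ge2\cdot41^2$.
\end{proof}

It remains to sum the errors of all levels. Linear forecasts avoid a loss here, because a path cannot bend substantially at every scale at once.

\begin{lemma}\label{lem:path}
For every sequence $x^0,\dots,x^K$,
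\[
\sum_{r=0}^{K-1}\sum_{j\ge0}4^{-j}\|z_j^r-z_{j+1}^r\|^2\le J_\vartheta\sum_{r=0}^{K-1}\|x^{r+1}-x^r\|^2,
\]
where $1\le J_1\lesssim1$ and $1\le J_0\lesssim\log2K$.
\end{lemma}
\begin{proof}
Put $u_r=x^{r+1}-x^r$ for $0\le r<K$, and $u_r=0$ for all other integers. Let $E_j^2=4^{-j}\sum_{r=0}^{K-1}\|x^r-z_j^r\|^2$, so that $E_0=0$. Level $j$ contributes at most $2E_j^2+8E_{j+1}^2$ to the left side.

Let $\vartheta=0$. Since $r-b_j(r)<2^{j+1}$, the Cauchy--Schwarz inequality gives $E_j^2\le4\sum_r\|u_r\|^2$. Only $O(\log2K)$ levels contribute, which proves the claim.

Let $\vartheta=1$ and $j\ge1$. With $b=b_j(r)$,
\[
x^r-z_j^r=\Lambda_{j,r}(u):=\sum_{n=b}^{r-1}u_n-\frac{r-b}{2^j}\sum_{n=b-2^j}^{b-1}u_n .
\]
The coefficients of $\Lambda_{j,r}$ sum to zero, are supported in $[r-3\cdot2^j,r)$, and have absolute sum at most $2^{j+2}$. Expand $u=\sum_Dc_Dh_D$ in the orthonormal Haar basis of $\ell^2(\mathbb Z)$. Here $D$ runs over dyadic intervals of length $2^l$ with $l\ge1$, and $h_D=\pm2^{-l/2}$ on the two halves of $D$. Let $u^{(l)}$ be the part with $|D|=2^l$, and let $d_l$ be its $\ell^2$ norm.

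If $l\le j$, only the interval $D$ containing $r$ contributes to $\Lambda_{j,r}(u^{(l)})$. Its contribution has norm at most $2^{l/2}\|c_D\|$. So $\sum_r\|\Lambda_{j,r}(u^{(l)})\|^2\le4^ld_l^2$.

If $l>j$, then $\Lambda_{j,r}(h_D)=0$ unless the support of $\Lambda_{j,r}$ straddles one of the three jumps of $h_D$. This happens for $O(2^j)$ values of $r$, and then $|\Lambda_{j,r}(h_D)|\le2^{j+2-l/2}$. Each $r$ involves $O(1)$ intervals of length $2^l$. So $\sum_r\|\Lambda_{j,r}(u^{(l)})\|^2\lesssim2^{3j-l}d_l^2$.

Together these give $E_j\lesssim\sum_l2^{-|j-l|/2}d_l$. Young's convolution inequality now yields $\sum_jE_j^2\lesssim\sum_ld_l^2=\sum_r\|u_r\|^2$.
\end{proof}

These estimates combine into the upper half of \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Let $P$ be irreducible and let A1--A2 hold. Run Algorithm 2 from the origin with $\gamma=1/(2L\sqrt{J_\vartheta})$ for $\lceil6\Delta/(\gamma\eps^2K)\rceil$ epochs. Return one of the iterates $x^r$, $0\le r<K$, chosen uniformly over all epochs. This algorithm is correct, and the following bounds hold.
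\begin{itemize}
\item {\bf (Optimal Cost).} For $\vartheta=1$ the cost is $O(\tcov+\Gamma L\Delta/\eps^2)$, with $O(K)$ gradient calls per visit.
\item {\bf (Light Token).} For $\vartheta=0$ the cost is $O(\tcov+\sqrt{\log2K}\,\Gamma L\Delta/\eps^2)$, with $O(\log2K)$ gradient calls per visit and $O(\log 2K)$ carried vectors of $\R^d$.
\end{itemize}
Moreover $K\lesssim\pi_{\min}^{-1/2}\log N$.
\end{theorem}
\begin{proof}
Condition on the start of an epoch, and let $e^r=v^r-\nabla f(x^r)$. Replacing the weights in \eqref{eq:v} by $\pi$ gives a telescoping sum equal to $\nabla f(x^r)$. Hence $e^r=\sum_j\xi_j^r$, where
\[
\xi_j^r=\sum_i(w_i^{j,r}-\pi_i)\big(\nabla f_i(z_j^r)-\nabla f_i(z_{j+1}^r)\big).
\]
Condition on the batches before $b_j(r)$. By \eqref{eq:order} this fixes $z_j^r$, $z_{j+1}^r$ and all $\xi_{j'}^r$ with $j'>j$, while $\xi_j^r$ has mean zero. So the $\xi_j^r$ are orthogonal for fixed $r$. Proposition~\ref{prop:avg}, A1 and Lemma~\ref{lem:path} give
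\begin{align}\label{eq:error}
\sum_{r=0}^{K-1}\E\|e^r\|^2\le L^2J_\vartheta\gamma^2\sum_{r=0}^{K-1}\E\|v^r\|^2 .
\end{align}
Smoothness of $f$ gives
\[
f(x^{r+1})\le f(x^r)-\frac\gamma2\|\nabla f(x^r)\|^2+\frac\gamma2\|e^r\|^2-\frac\gamma2(1-\gamma L)\|v^r\|^2 .
\]
We have $L^2J_\vartheta\gamma^2=1/4$ and $1-\gamma L\ge1/2$. Summing over all iterations of all epochs therefore yields $\sum\E\|\nabla f(x^r)\|^2\le2\Delta/\gamma$. Thus $\E\|\nabla f(\hat x)\|^2\le\eps^2/3$, and correctness follows from Markov's inequality.

An epoch takes at most $\tcov+O(K\Gamma)$ expected moves, and $K\Gamma\asymp\tcov$ by \eqref{eq:range}. This gives both cost bounds. Finally, $\thit\le C_1\Gamma\pi_{\min}^{-1/2}$ by Lemma~\ref{lem:reset}. A given state is missed for $n\lceil2\thit\rceil$ moves with probability at most $2^{-n}$, so $\tcov\lesssim\thit\log N$ by a union bound.
\end{proof}

\section{Discussion: Optimality for Every Chain}
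Call $P$ \emph{transitive} if the permutations $g$ of $V$ with $P(gi,gj)=P(i,j)$ for all $i,j$ act transitively. Simple random walk on a vertex-transitive graph is an example.

\begin{theorem}\label{thm:lower}
Let $P$ be irreducible and let A3 hold. Every correct token algorithm has cost at least
\[
c\big(\tcov+\Gamma L\Delta/\eps^2\big).
\]
If $P$ is transitive, the same holds for algorithms that are required to be correct only when every $f_i$ has an $L$-Lipschitz gradient.
\end{theorem}

The proof is in Section~\ref{sec:prooflower}. Its idea explains the square root in \eqref{eq:Gamma}. Under A1 the agents of a set $A$ may each have curvature $L/\sqrt{\pi(A)}$, so together they contribute curvature $L\sqrt{\pi(A)}$ to $f$. This is enough to hide about $\sqrt{\pi(A)}L\Delta/\eps^2$ descent directions, each of which requires a new trip to $A$.

\section{Extension: An Unknown Transition Matrix}\label{sec:unknown}
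For high accuracy, the chain can be learned on the way. The threshold in the next statement depends on $P$, but the constant in the bound does not.

\begin{corollary}
There is an algorithm that uses only $\pi,L,\Delta,\eps$ and the observed states, with the following property. For every irreducible $P$ with stationary law $\pi$ there is $m_0(P)$ such that, under A1--A2 and $L\Delta/\eps^2\ge m_0(P)$, with probability at least $2/3$ it returns an $\eps$-stationary point within $O(\Gamma L\Delta/\eps^2)$ moves.
\end{corollary}
\begin{proof}
Use the first $m=\lceil L\Delta/\eps^2\rceil$ moves to form the empirical transition matrix $\hat P$. Keep $P$ fixed and let $m\to\infty$. Each state is visited a linear number of times, so with probability tending to one $\hat P$ has the same support as $P$ and its rows are within $m^{-0.45}$ of those of $P$ in total variation. Condition on such a $\hat P$. Its stationary law $\hat\pi$, its cover time and its parameter $\hat\Gamma$ converge to those of $P$.

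Run Algorithm 2 with $\vartheta=1$ as designed for $\hat P$, on the components $(\pi_i/\hat\pi_i)f_i$. For large $m$ these satisfy A1 under $\hat\pi$ with constant $2L$, and their $\hat\pi$-average is $f$. Halve the step size, and cut off each reset after $\lceil m^{0.2}\rceil$ moves.

Under $\hat P$ the cutoff occurs with probability $o(1)$. Coupling the two chains during a reset shows that, under $P$, its final state has law $\hat\pi+o(1)$ and its mean duration is $O(\Gamma)+o(1)$. These estimates are uniform in the starting state. The number of possible segment sequences in an epoch stays bounded as $m\to\infty$, and their ideal probabilities stay bounded away from zero. For large $m$, given the past, the true law of this sequence thus has density between $1/2$ and $2$ with respect to the ideal law.

Both sides of \eqref{eq:error} are expectations of nonnegative functions of that sequence. So \eqref{eq:error} holds with an extra factor $4$, which the halved step size absorbs. The proof of Theorem~\ref{thm:upper} now applies, and $\tcov\le\Gamma m$ for large $m$. After enlarging the universal constants, a bad $\hat P$, a bad output and an overlong run each have probability at most $1/10$.
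\end{proof}

\section{Application: Random Walks on Networks}\label{sec:app}
For reversible $P$ let $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ be the eigenvalues of $I-P$. On symmetric networks, $\Gamma$ can be read off from the whole spectrum.

\begin{proposition}\label{prop:spectral}
If $P$ is reversible, then $\Gamma\le1/(\lambda_1\sqrt{\pi_{\min}})$. If it is also transitive, then
\[
\Gamma\asymp\Gamma':=\max_{1\le k<N}\frac{\sqrt k}{\lambda_k}.
\]
\end{proposition}
\begin{proof}
Fix $A$ and put $h(i)=\E_iT_A$. Then $h=0$ on $A$ and $(I-P)h=1$ off $A$, so $\langle h,(I-P)h\rangle=\pi(h)$. Let $\mu=\one_A/\pi(A)$ have coefficients $c_k$ in an orthonormal eigenbasis. Since $\pi(h)=\langle h,1-\mu\rangle$, the Cauchy--Schwarz inequality gives
\[
\E_\pi T_A\le\sum_{k\ge1}c_k^2/\lambda_k,\qquad\text{where}\quad\sum_kc_k^2=1/\pi(A).
\]
The first claim follows.

Now let $P$ be transitive, and let $\Pi$ project onto the eigenspaces with $0<\lambda_k\le\lambda$. By symmetry $\|\Pi\delta_i\|_2^2=\operatorname{tr}\Pi\le(\Gamma'\lambda)^2$ for every $i$. The function $\mu$ is a convex combination of the $\delta_i$, so $\|\Pi\mu\|_2^2$ obeys the same bound. Therefore
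\[
\E_\pi T_A\le\int_0^\infty\min\Big\{(\Gamma'\lambda)^2,\frac1{\pi(A)}\Big\}\frac{d\lambda}{\lambda^2}=\frac{2\Gamma'}{\sqrt{\pi(A)}},
\]
that is, $\Gamma\le2\Gamma'$.

For the converse, take an eigenfunction $\phi$ for $\lambda_1$, with the sign chosen so that $A=\{\phi\le0\}$ has mass at least $1/2$. Optional stopping from a maximizer $i$ of $\phi$ gives $\phi(i)\le\lambda_1\phi(i)\E_iT_A$. Hence $1/\lambda_1\lesssim\Gamma$ by Lemma~\ref{lem:reset}.

Given $k$, let $s$ be the largest power of two with $s\le S$ and $(s-1)\lambda_k\le1/2$. Then $R_s$ has at least $k$ eigenvalues that are at least $1/2$. Lemma~\ref{lem:noise} gives
\[
k\lesssim\operatorname{tr}R_s^4=\sum_i\pi_i\|R_s^2\delta_i\|_2^2\lesssim(S/s)^2 .
\]
If $s=S$, then $k\lesssim1$ and $\sqrt k/\lambda_k\lesssim1/\lambda_1\lesssim\Gamma$. Otherwise $1/\lambda_k\le4s$, and $\sqrt k/\lambda_k\lesssim S\lesssim\Gamma$.
\end{proof}

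On a torus of fixed dimension $q$ with equal sides, $\lambda_k\asymp(k/N)^{2/q}$ with constants depending on $q$. Hence $\Gamma\asymp\max\{N^{2/q},\sqrt N\}$. On the hypercube of dimension $n$ the eigenvalues are $2l/n$ with multiplicities $\binom nl$, which gives $\Gamma\asymp\sqrt N$. For expanders use the first claim together with \eqref{eq:range}. For cyclic order, take $A$ to be half of the cycle.

The table compares the order of the coefficient of $L\Delta/\eps^2$ with the standard orders of $\thit$. All rows after the first refer to simple random walk.

\begin{center}
\begin{tabular}{lcc}
\toprule
Chain & $\thit$ & optimal coefficient $\Gamma$\\
\midrule
deterministic cyclic order & $N$ & $N$\\
ring & $N^2$ & $N^2$\\
two-dimensional torus & $N\log N$ & $N$\\
three-dimensional torus & $N$ & $N^{2/3}$\\
torus of fixed dimension $q\ge4$ & $N$ & $\sqrt N$\\
hypercube, complete graph & $N$ & $\sqrt N$\\
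regular graph with $\lambda_1$ bounded below & $N$ & $\sqrt N$\\
\bottomrule
\end{tabular}
\end{center}

All rows except the last are transitive, so their entries are also optimal under individual smoothness. In the last three rows, the number of moves between neighbors has the same leading order as the number of gradients used by an optimal method with free access to all agents.

\section{Concluding Remarks}
Under mean-square smoothness and with free local computation, two numbers determine the cost of nonconvex optimization along a known Markov chain. The cover time is paid once, and $\Gamma$ is paid for each of the $L\Delta/\eps^2$ units of progress.

Several questions remain open. For non-transitive chains, we do not know whether the optimal cost under individual smoothness has an equally simple form; our upper bound applies there but need not be tight. We do not know whether a token that carries few vectors must lose the factor $\sqrt{\log 2K}$. It would also be useful to compute the weights from local information alone, and to find an accelerated counterpart for convex problems.

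\section{Proof of the Lower Bound}\label{sec:prooflower}
Fix a correct algorithm of finite cost $\tau$, and put $t_0=\lfloor6\tau\rfloor$. By Markov's inequality, on every admissible instance and from every state, it returns an $\eps$-stationary point within $t_0$ moves with probability at least $1/2$.

\medskip
\noindent{\bf Step 1. The cover time.} In dimension one let $f_i(x)=\frac L2x^2-(\xi+\zeta_i)x$. Here $\xi$ is uniform on $\{-4\eps,0,4\eps\}$, and $\zeta$ is $M$ times an independent standard Gaussian vector in the hyperplane $\sum_i\pi_i\zeta_i=0$. Each $f_i$ is $L$-smooth, and A2 follows from A3. The three values of $\xi$ have disjoint sets of $\eps$-stationary points.

Any $N-1$ coordinates of $\zeta$ form a nondegenerate Gaussian vector. So the three conditional laws of the corresponding numbers $\xi+\zeta_i$ merge in total variation as $M\to\infty$. If $X_0,\dots,X_{t_0}$ miss a state, the conditional probability of success by time $t_0$ is thus at most $1/3+o(1)$. It follows that from every state the chain covers $V$ within $t_0$ moves with probability at least $1/6$. Hence
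\begin{align}\label{eq:cover}
\tcov\le6t_0\le36\tau .
\end{align}

\noindent{\bf Step 2. The hard sets.} Let $A$ attain the maximum in \eqref{eq:Gamma}, and put $H=\E_\pi T_A=\Gamma/\sqrt{\pi(A)}$. Lemma~\ref{lem:reset} gives $\E_iT_A\le C_1H$ for all $i$. Let $\nu=1/(2C_1)$ and $U=\{i:\E_iT_A\ge H/2\}$. Then
\begin{align}\label{eq:nu}
\pi(U)\ge\nu,\qquad\Pp_\pi(T_A>H/2)\ge\nu .
\end{align}
Indeed, $H\le H/2+C_1H\pi(U)$, and the Markov property at time $\lfloor H/2\rfloor$ gives $H\le H/2+C_1H\,\Pp_\pi(T_A>H/2)$.

A \emph{link} is a list of sets $A_1,\dots,A_m$ of equal mass $p$, together with orthonormal vectors $e_1,\dots,e_m\in\R^{d_0}$. It defines
\[
u=\frac1{\sqrt m}\sum_le_l,\qquad a_i=\frac1{p\sqrt m}\sum_{l:\,i\in A_l}e_l .
\]
We have $\sum_i\pi_ia_i=u$ and $\sum_i\pi_i\|a_i\|^2=1/p$. We use an even number $n$ of links, with independent uniformly random frames, and write $u_k$ and $a_{k,i}$ for the vectors of link $k$. There are two constructions.
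\begin{itemize}
\item[(i)] For a general chain, the lists alternate between the single set $U$ and the single set $A$.
\item[(ii)] For a transitive chain, every list is $(gA)_g$, where $g$ runs over the symmetry group. Each state lies in a fraction $\pi(A)$ of these sets, so $\|a_{k,i}\|^2=1/\pi(A)$ for all $k$ and $i$.
\end{itemize}

\noindent{\bf Step 3. The hard functions.} Fix universal numbers with $\sqrt{1-\nu/2}<\theta_1<\theta_2<1$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\theta_1]$ and to $1$ on $[\theta_2,\infty)$. Put $\chi(z)=z/\sqrt{1+\|z\|^2}$. For $x=(x_1,\dots,x_n)\in(\R^{d_0})^n$, let $y_0=1$ and $y_k=\langle u_k,\chi(x_k)\rangle$. With a small universal $\lambda>0$, define
\begin{align}\label{eq:Fi}
F_i(x)=\frac\lambda2\|x\|^2-\sum_{k=1}^n\psi(y_{k-1})\big(1+\langle a_{k,i},\chi(x_k)\rangle\big).
\end{align}
The $\pi$-average is $F(x)=\frac\lambda2\|x\|^2-\sum_k\psi(y_{k-1})(1+y_k)$, so $F(0)-\inf F\le2n$.

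The map $\chi$ and its first two derivatives are bounded independently of $d_0$, and the Hessian of $F_i$ is block tridiagonal. Its norm is therefore $O(1+\max_k\|a_{k,i}\|)$. By \eqref{eq:nu}, the $F_i$ of construction (i) satisfy A1 with constant $\ell:=C/\sqrt{\pi(A)}$. In construction (ii) every $F_i$ is $\ell$-smooth.

We claim that there is a universal $c_0>0$ such that
\begin{align}\label{eq:grad}
y_n\le\theta_2\quad\Longrightarrow\quad\|\nabla F(x)\|\ge c_0 .
\end{align}
Let $k$ be the first index with $y_k\le\theta_2$. Then
\[
\nabla_{x_k}F=\lambda x_k-\alpha\,D\chi(x_k)u_k,\qquad\alpha=1+\psi'(y_k)(1+y_{k+1})\in[1,1+2\max\psi'],
\]
where $\alpha=1$ if $k=n$. The matrix $D\chi(z)$ is symmetric and invertible, and $D\chi(z)z=(1+\|z\|^2)^{-3/2}z$. So the displayed vector can vanish only if $x_k=\omega u_k$ with $\lambda\omega(1+\omega^2)^{3/2}=\alpha$. For small $\lambda$ this forces $y_k>\theta_2$, which is excluded.

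The norm of that vector depends only on $\alpha$ and on the position of $x_k$ in a plane containing $u_k$. It tends to infinity with $\|x_k\|$. Compactness now gives \eqref{eq:grad}.

Set $f_i(x)=(L\sigma^2/\ell)F_i(x/\sigma)$ with $\sigma=2\eps\ell/(c_0L)$. Then A1 holds, and in construction (ii) every $f_i$ is $L$-smooth. The initial gap is at most $8n\ell\eps^2/(c_0^2L)$. Hence A2 holds for
\begin{align}\label{eq:n}
n=2\big\lfloor c\sqrt{\pi(A)}\,L\Delta/\eps^2\big\rfloor .
\end{align}
If $n=0$, then $\Gamma L\Delta/\eps^2\lesssim H\le\tcov$, and \eqref{eq:cover} proves the theorem. So assume $n\ge2$. From now on $y_k$ is evaluated at $x/\sigma$. By \eqref{eq:grad}, every $\eps$-stationary point of $f$ has $y_n>\theta_2$.

\medskip
\noindent{\bf Step 4. The links must be finished in order.} We define a progress process that depends on the walk alone. Link $1$ is active at time $0$. Each visit marks those sets of the active link that contain the current state. Once more than a fraction $1-\nu/2$ of its sets are marked, the link is finished. The next link then becomes active, and marking continues during the same visit.

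Condition on the walk and on the coins of the algorithm. Consider a modified oracle that drops from \eqref{eq:Fi} all terms beyond the link that is active after the current marking. Its answers depend only on the frames of finished links and on the marked vectors of the active link. When the algorithm runs with this oracle, each query and the output are functions of the vectors revealed in this way so far.

Fix one such point, and a link $k$ that is unfinished at that time. The marked part of $u_k$ has norm at most $\sqrt{1-\nu/2}$. Given the revealed vectors, the rest of $u_k$ is uniform on a sphere of radius at most $1$ in a subspace of dimension at least $d_0-m$. Since $\|\chi\|\le1$, Chebyshev's inequality gives $\Pp(y_k\ge\theta_1)=O(1/(d_0-m))$.

There are at most $Q(t_0+1)+1$ points up to time $t_0$, and $Q,t_0,n,m$ do not depend on $d_0$. With probability $1-o(1)$ as $d_0\to\infty$, all these points therefore have $y_k<\theta_1$ for all links that are unfinished at the time. On this event the dropped terms vanish near every query, so the run agrees with the run under the true oracle. By Step 3, an output made by time $t_0$ can then be $\eps$-stationary only if link $n$ is finished.

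Let $d_0\to\infty$. We conclude that, from every state, the walk finishes all links within $t_0$ moves with probability at least $1/2$. Activating a link earlier never delays its completion. We may thus repeat the attempt in consecutive windows of $t_0$ moves, and the expected time to finish all links is at most $2t_0\le12\tau$.

\medskip
\noindent{\bf Step 5. Finishing the links is slow.} In construction (i), each even link becomes active at a state of $U$ and is finished on entering $A$. This takes at least $H/2$ moves in expectation.

In construction (ii), suppose that a link becomes active at state $i$. After $\lfloor H/2\rfloor$ moves, the expected fraction of unmarked sets is the average over $g$ of $\Pp_{g^{-1}i}(T_A>H/2)$. By transitivity this equals $\Pp_\pi(T_A>H/2)$, which is at least $\nu$ by \eqref{eq:nu}. So with probability at least $\nu/2$ the unmarked fraction is at least $\nu/2$, and the link is still unfinished. Each link therefore takes at least $\nu H/4$ moves in expectation.

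In both cases $\tau\gtrsim nH$. Since $n\ge2$, \eqref{eq:n} gives $nH\gtrsim\Gamma L\Delta/\eps^2$. Together with \eqref{eq:cover}, this proves Theorem~\ref{thm:lower}. \qed

\end{document}
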